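# The Cost-Balanced Path Problem with Local Elevations: A Universal Construction and Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cost-Balanced Path Problem (CBPP) asks for a simple path whose cost is closest to zero. It is trivial when the costs are elevation differences. This paper studies networks of size $n$, embedded in an orientable surface of genus $g$, whose costs are elevation differences around each face but not necessarily globally. We show that a network of genus 4 and size polynomial in $N$ can have any prescribed nonempty set of odd integers in $[1,N]$ as its path costs in $[-N,N]$. Two lower bounds follow. First, CBPP with such costs is W[1]-hard with parameter $g$, even on two-way networks of degree at most five with costs of $O(g\log n)$ bits. Second, and unconditionally, on some networks every mixed-integer convex model that reproduces the set of path costs needs $\Omega(g\log(n/g))$ integer variables. This is optimal up to a constant factor when $n\ge g^2$. On the positive side, the problem is polynomial for each fixed $g$. On acyclic networks it is fixed-parameter tractable, and $2g$ integer variables suffice.

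**Keywords:** cost-balanced paths; graphs on surfaces; parameterized complexity; mixed-integer programming

## 1. Introduction

This paper investigates how far a polynomial case of the Cost-Balanced Path Problem (CBPP) of Ambrosino and Cerrone [1] can be extended. An instance consists of a directed graph $G$ with arc set $A$, integer costs $c_{ij}$, and distinct nodes $o,d$. The goal is to minimize $|c(p)|$ over the simple directed paths $p$ from $o$ to $d$. The problem is NP-hard. However, Proposition 3 of [1] shows that all paths are optimal when $c_{ij}=v_j-v_i$ for some node elevations $v_i$.

This hypothesis has a natural local version. A *network* is a weakly connected directed graph, given with a cellular embedding in a closed orientable surface $\Sigma$. Its *genus* $g$ is that of $\Sigma$, and its *size* $n$ is the number of nodes plus arcs. A face is *balanced* if the costs along its boundary sum to zero, where arcs traversed backwards have a minus sign. The costs are *locally altimetric* if every face is balanced. A *two-way network* is obtained from an embedded undirected graph by replacing each edge with two opposite arcs that bound a face. Its locally altimetric costs satisfy $c_{ji}=-c_{ij}$.

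On the sphere, locally altimetric costs are exactly the elevation differences. On other surfaces, a route may go around a handle and return at a different height. Even so, the costs are described by elevations and only $2g$ further numbers. One might therefore expect CBPP to behave like an integer program in $2g$ variables. We prove that this holds on acyclic networks and fails in general. For locally altimetric costs, the contributions are:

(i) networks of genus 4 whose path costs in $[-N,N]$ form any prescribed nonempty set of odd integers in $[1,N]$ (Theorem 1);

(ii) W[1]-hardness with parameter $g$, which excludes running time $f(g)n^{O(1)}$ unless FPT = W[1] (Theorem 2);

(iii) a fixed-parameter algorithm for acyclic networks, and a polynomial algorithm for each fixed genus (Propositions 1 and 2);

(iv) an unconditional bound on the number of integer variables in models that reproduce all path costs, tight when $n\ge g^2$ (Theorem 3).

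Section 2 discusses earlier work. Section 3 contains the construction and its consequences. Section 4 gives conclusions and open cases.

## 2. Literature Review

CBPP was introduced in [1], and heuristics were developed in [2]. On two-way networks with $c_{ji}=-c_{ij}$, finding a zero-cost path is a problem on $\mathbb Z$-labelled graphs. Huynh [3] gives a polynomial algorithm when $\mathbb Z$ is replaced by a fixed finite abelian group. Bentert et al. [4] give a randomized fixed-parameter algorithm for labels in $\mathbb Z_2^k$. Taking $k=2g$ shows that prescribing the homology of an undirected path modulo 2 is tractable in the genus.

Over the integers, flows in a prescribed homology class of an orientable surface can be optimized in polynomial time. This is due to Chambers, Erickson and Nayyeri [5], and Morell, Seidel and Weltge [6] give a polyhedral description. Finding a simple separating cycle is NP-hard when the genus is unbounded [7,8], but this does not exclude a fixed-parameter algorithm. W[1]-hardness in the genus is known for a different problem, the shortest cut graph [9]. To our knowledge, it was not known for simple paths or cycles under a linear constraint on their homology.

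Several ideas below have precedents. The correspondence between graphs on the torus and lattice polygons goes back to Schrijver [10]. Expressing multiplication through divisibility goes back to Robinson [11], and divisibility also arises in quadratic word equations with length constraints [12]. Proposition 1 combines the integrality behind [5,6] with Lenstra's algorithm [13]. Proposition 2 adapts Schrijver's cohomology method [14]. Theorem 3 applies the midpoint argument of Lubin, Vielma and Zadik [15] to our construction.

A refutation of the Exponential Time Hypothesis has been announced [16]. No result below uses that hypothesis.

## 3. Problem Complexity and Mathematical Formulation

Unless its ends are specified, a *path* is a simple directed $o$–$d$ path. Two-way networks are described by their undirected graphs, and degrees refer to those graphs. A *measure* is an integer locally altimetric arc function, evaluated on paths by summation. We use three elementary operations.

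**Combination.** Integer combinations of measures are measures. Constants may be added, since the elevation equal to $-1$ at $o$ and $0$ elsewhere gives every path the value 1.

**Aggregation.** Given measures $\mu_1,\dots,\mu_t$, choose an integer $B>\max_i\sum_a|\mu_i(a)|$. The measure $\sum_iB^{i-1}\mu_i$ vanishes on a path exactly when every $\mu_i$ does. This follows by repeated reduction modulo $B$.

**Joining.** Inserting an edge between corners of two different faces merges those faces. The new boundary traverses the edge once in each direction, so the two boundary sums add. Within one network, the genus increases by one. Between two networks, the genera add. In particular, networks can be joined *in series* by an edge from each destination to the next origin. A path then chooses one path independently in each network, and measures extend by zero.

### 3.1. Networks with Prescribed Path Costs

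**Theorem 1.** *Let $N\ge3$, and let $S$ be a nonempty set of odd integers in $[1,N]$. In time polynomial in $N$, one can construct a two-way network of genus 4 and measures $u,\chi$, with entries polynomially bounded in $N$, such that $|u(p)|\le N$ for every path and*
$$\{u(p):\chi(p)=0\}=S.$$
*All degrees are at most five, and those of $o,d$ are at most four. For $c=u+(2N+1)\chi$, the path costs in $[-N,N]$ are exactly $S$.*

The proof joins two networks. The first stores $S$ in the vertices of a polygon that touches a parabola. The second tests divisibility, which we use to force a point of the polygon onto the parabola.

**Lemma 1.** *Suppose $|S|\ge2$, and let $T$ be the power of two with $3N^2<T\le6N^2$. In time polynomial in $N$, one can construct a cubic two-way network of genus 1, with polynomially bounded measures $u,w$, such that:*

*(a) for every $s\in S$, some path has $(u,w)=(s,T-s^2)$;*

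*(b) every path has $|u|\le N$ and $|w|\le T$, and if $w=T-u^2$, then $u\in S$.*

**Proof of Lemma 1.** Write $S=\{s_1<\dots<s_L\}$ and $P_j=(s_j,T-s_j^2)$. The coordinates of $P_j$ are odd. They are coprime because $\gcd(s_j,T)=1$. Define integer vectors
$$v_0=\frac{P_1+P_L}{2},\qquad v_j=\frac{P_{j+1}-P_j}{2}\quad(1\le j<L).$$
For every $J\in\{1,\dots,L\}$,
$$P_J=\sum_{j<J}v_j-\sum_{j\ge J}v_j.\tag{1}$$
The slope of $v_0$ is positive, and for $j\ge1$ the slope of $v_j$ is $-(s_j+s_{j+1})$. Thus the directions are distinct. The absolute first coordinates of the $v_j$ sum to $s_L\le N$, and the absolute second coordinates sum to $T-s_1^2\le T$.

*Construction.* Write $v_j=k_j\hat v_j$, with $\hat v_j$ primitive and $k_j\ge1$. On the torus $\mathbb R^2/\mathbb Z^2$, draw $k_j$ distinct closed lines of direction $\hat v_j$, called family $j$. There are at most $N$ lines and $\sum_{i<j}|\det(v_i,v_j)|\le NT$ crossings. Each line has an equation $\det(\hat v_j,x)\equiv\omega\pmod1$. Choose the offsets $\omega$ successively among the multiples of $1/(NT+N+1)$, avoiding earlier lines and crossings. Then no three lines meet.

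Replace each crossing by a 4-cycle, with one node on each of the four incident segments. Call the cycle edges *short* and the remaining edges *long*. The resulting graph is cubic and cellularly embedded.

Give each long arc its displacement vector in $\mathbb R^2$, and each short arc the vector zero. Every face has total displacement zero. To obtain integer vectors, represent each crossing in $[0,1)^2$ and subtract from each displacement the difference between the representatives of its head and tail. This preserves sums on closed walks. Call the resulting function $\delta$.

Choose a long arc $a_0$ of family 0 pointing along $v_0$. Let $d$ be its tail and $o$ its head, and set $(u(p),w(p))=\delta(p)+\delta(a_0)$.

For $|t|\le N$, put $\ell_t(x,y)=2tx+y$. Then
$$\ell_t(P_j)=T+t^2-(t-s_j)^2\ge T-3N^2>0.\tag{2}$$
Hence $\ell_t(v_0)>0$. For $j\ge1$, the sign of $\ell_t(v_j)$ is that of $2t-s_j-s_{j+1}$.

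*Part (a).* Fix $J$. Orient family $j$ along $v_j$ if $j<J$, and against it otherwise. Then $\ell_{s_J}$ is positive on the displacement of every oriented long edge. Around each crossing, the four long edges occur in the order in, in, out, out. Two disjoint short edges therefore connect the incoming edges to the outgoing ones.

This produces node-disjoint directed cycles covering all long edges. By (1), their total displacement is $P_J$. Each has positive $\ell_{s_J}$, so none is contractible. Disjoint noncontractible simple curves on a torus have the same primitive class up to sign, and positivity makes the signs agree. Since $P_J$ is primitive, there is just one cycle. Deleting $a_0$ from it gives the required path.

*Part (b).* A path together with $a_0$ either traverses one edge back and forth, giving $(u,w)=(0,0)$, or forms a simple cycle. A simple cycle uses each long edge at most once. This gives the bounds on $u$ and $w$, and also
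$$\ell_t(u,w)\le\sum_j|\ell_t(v_j)|.$$
By (1) and the signs found above, the right side equals $\ell_t(P_J)$ for some $J$. If $w=T-u^2$, take $t=u$. Then (2) gives $T+u^2\le T+u^2-(u-s_J)^2$, so $u=s_J$. □

**Lemma 2.** *Given positive integers $R,Y$, one can construct in time polynomial in $R+Y$ a two-way network of genus 3, with measures $\kappa,\kappa',\beta,\eta_1,\eta_2$ having entries in $\{0,\pm1\}$. Its degrees are at most five, and those of $o,d$ are four. For integers $m\ge1$ and $y$, say that a path has type $(m,y)$ if*
$$\kappa=1,\quad\kappa'=0,\quad\beta=2m,\quad\eta_1=1+y,\quad\eta_2=1-y.\tag{3}$$
*Then:*

*(a) if $R<m\le2R$ and $y\in[1,Y]$ is an odd multiple of $m$, a path of type $(m,y)$ exists;*

*(b) if a path of type $(m,y)$ exists, then $y$ is within $2R+7-m$ of an odd multiple of $m$.*

**Proof of Lemma 2.** *Construction.* Put $H=4R+1$ and $W=H^2(Y+1)+1$. Start with the toroidal grid whose columns are indexed by $\mathbb Z_{2W}$ and rows by $\mathbb Z_H$. Let $F(i,j)$ be the square with lower-left corner $(i,j)$. Set
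$$o_1=(0,0),\quad d_1=(0,2R),\quad o_2=(W,0),\quad d_2=(W,2R),$$
with $o=o_1$ and $d=d_2$. Let $K_i$ be the upward vertical segment from $o_i$ to $d_i$.

The function $\beta$ counts net rightward steps from column 0 to column 1. The functions $\eta_1$ and $\eta_2$ count net upward steps from row $R$ to row $R+1$, in columns $1,\dots,W$ and $W+1,\dots,2W$, respectively. All squares are balanced for $\beta$. For each $\eta_i$, only $F_1=F(0,R)$ and $F_2=F(W,R)$ are unbalanced, and their sums are opposite.

Join $F_1$ and $F_2$ by an edge between their lower-left corners, and let $\kappa'$ count its signed use. Join $F(0,2R)$ and $F(W,0)$ by the edge $d_1o_2$, and let $\kappa$ count its signed use from $d_1$ to $o_2$. The genus is now 3, and all five functions are measures. A path with $\kappa=1$ and $\kappa'=0$ consists of the edge $d_1o_2$ and two disjoint grid paths $p_i$ from $o_i$ to $d_i$.

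*Part (a).* A *configuration* is a strictly increasing integer sequence $(a_j)_{j\in\mathbb Z}$ with $a_{j+2m}=a_j+H$. It records the rows, lifted to $\mathbb Z$, of $2m$ disjoint strands moving to the right.

Any configuration $a$ can be routed to any other configuration $b$ within $\sum_{j=0}^{2m-1}|b_j-a_j|$ columns. Indeed, suppose $b_j>a_j$. If $a_{j+1}=a_j+1$, then also $b_{j+1}>a_{j+1}$. Since $2m<H$, repeating this observation finds a strand that must rise and has a free row above it. Raise that strand by one row in the next column. Downward moves are symmetric.

Define two configurations by their values for $0\le j<2m$:
$$a_j=\begin{cases}j,&j<m,\\2R+1+j-m,&j\ge m,\end{cases}\qquad a'_j=\begin{cases}j+1,&j<m-1,\\2R,&j=m-1,\\a_j,&j\ge m.\end{cases}$$
Route strand $j$ from $(0,a_j)$ to $(W,a'_{j+y})$, and from $(W,a_{j+y})$ to $(2W,a'_j)$. Each half needs at most $2mH(Y+1)\le W-1$ moves. Thus no vertical edge in columns 0 and $W$ is needed.

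Recall that $y\equiv m\pmod{2m}$. For $0\le j<m$, the two halves of strand $j$ meet in column $W$, outside $K_2$. These strands link up in column 0 into one path from $o_1$ to $d_1$. The other $m$ strands pass straight through column 0 and link up in column $W$ into one path from $o_2$ to $d_2$. The two paths are disjoint. Joining them by $d_1o_2$ gives $\kappa=1$, $\kappa'=0$ and $\beta=2m$.

Put $q(a)=\lfloor(a-R-1)/H\rfloor$. A strand from lifted row $a$ to lifted row $b$ makes $q(b)-q(a)$ net steps from row $R$ to row $R+1$. Since $R<m$,
$$q(a_j)=\left\lfloor\frac{j-R-1}{2m}\right\rfloor,\qquad q(a'_j)=\left\lfloor\frac{j-R}{2m}\right\rfloor.$$
Using $\sum_{j=0}^{2m-1}\lfloor(j+t)/(2m)\rfloor=t$ for integers $t$, we obtain
$$\eta_1=(y-R)-(-R-1)=1+y,\qquad\eta_2=-R-(y-R-1)=1-y.$$

*Part (b).* Work in the original toroidal grid. Add to $p_1+p_2$ one unit of flow down each $K_i$, obtaining a circulation $z$. We have $|z|\le1$ on horizontal edges and $|z|\le2$ on vertical edges. The flux of $z$ across a vertical dual cycle is $2m$. Across a horizontal dual cycle, it is $\eta_1+\eta_2-2=0$.

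These two cycles generate the homology of the torus, so every closed dual walk has flux divisible by $2m$. Hence there is a function $\theta$ from the squares to $\mathbb Z_{2m}$ with
$$\theta(\operatorname{left}(a))-\theta(\operatorname{right}(a))=z(a)$$
for every arc $a$. Summing horizontally from $F_1$ to $F_2$ gives
$$\theta(F_1)-\theta(F_2)=\eta_1-1=y\pmod{2m}.\tag{4}$$

The *level* of an arc of $p_1$ or $p_2$ is the value of $\theta$ on its right. Consecutive arcs meeting outside $K_1\cup K_2$ have equal levels, because all other edges at their common node carry zero flow.

Every residue is a level. To see this, move once upwards around the squares between columns 0 and 1. The increments of $\theta$ lie in $\{0,\pm1\}$ and have integer sum $2m$. Thus every step $r\to r+1$ of $\mathbb Z_{2m}$ occurs, across a rightward path arc of level $r$.

Follow such an arc forwards until the path next reaches $K_1\cup K_2$. It must do so, since $p_i$ ends in $K_i$. The level stays constant along the way. Therefore every residue is the value of $\theta$ on a square with a corner in $K_1\cup K_2$.

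A square with a corner in $K_i$ can be reached from $F_i$ by crossing at most $R+1$ horizontal edges and one vertical edge. So every residue is within cyclic distance $R+3$ of $\theta(F_1)$ or $\theta(F_2)$. Let $y'\in[0,2m)$ be the residue of $y$. By (4), these two values divide the cycle $\mathbb Z_{2m}$ into arcs of lengths $y'$ and $2m-y'$. Both lengths must be at most $2R+7$. Hence $|y'-m|\le2R+7-m$. □

**Proof of Theorem 1.** First suppose $|S|\ge2$. Set
$$\lambda=N+4,\quad R=13\lambda N^2,\quad X=2R-N,\quad Y=2R(1+2\lambda N).$$
Join the networks of Lemmas 1 and 2 in series. Define the measures
$$m=X+u,\qquad y=m+2\lambda(Xu+T-w),$$
and aggregate the five equations (3) into one equation $\chi=0$. The claims about genus, degrees and size follow from the lemmas.

For any path, put $\Delta=T-w-u^2$. Lemma 1(b) gives $|\Delta|\le12N^2$ and $R<2R-2N\le m\le2R$. Moreover,
$$y=(1+2\lambda u)m+2\lambda\Delta.\tag{5}$$

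Given $s\in S$, choose a path in the first network with $u=s$ and $\Delta=0$. By (5), $y$ is an odd multiple of $m$ in $[1,Y]$. Lemma 2(a) extends the path so that $\chi=0$.

Conversely, suppose $\chi=0$. By Lemma 2(b), the distance from $y$ to an odd multiple of $m$ is at most $2N+7<2\lambda$. By (5), $|\lambda\Delta-im|<\lambda$ for some integer $i$. Consequently,
$$|i|m<\lambda(12N^2+1)\le R<m.$$
Thus $i=0$, and then $\Delta=0$. Lemma 1(b) gives $u\in S$.

If $S=\{s\}$, use a two-element set containing $s$ and also aggregate the equation $u=s$. Finally, $\chi\ne0$ implies $|u+(2N+1)\chi|>N$, which proves the last assertion. □

### 3.2. Problem Complexity

**Theorem 2.** *Deciding whether a locally altimetric instance of CBPP has optimum zero is W[1]-hard with parameter $g$. This holds on two-way networks of degree at most five, with costs of $O(g\log n)$ bits. More precisely, a binary constraint satisfaction instance with $k$ constraints and domain size $\nu\ge2$ reduces in polynomial time to such an instance with $g\le12k$ and $n\le k\nu^{O(1)}$.*

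**Proof of Theorem 2.** Let the domain be $\{0,\dots,\nu-1\}$. We may assume that all constraint relations are nonempty and that there are at most $2k$ variables. Apply Theorem 1 with $N=2\nu^2$ as follows:

- For each variable $i$, use the set $\{2a+1:0\le a<\nu\}$, obtaining measures $u_i,\chi_i$.
- For each constraint $C$, use the set $\{2(\nu a+b)+1:(a,b)\text{ satisfies }C\}$, obtaining measures $u_C,\chi_C$.

Join these networks, at most $3k$ in number, in series. Let $c$ aggregate all equations $\chi_i=0$ and $\chi_C=0$, together with
$$u_C-1=\nu(u_i-1)+(u_j-1)$$
for each constraint $C$ on the ordered pair $(i,j)$.

By Theorem 1 and uniqueness of representation in base $\nu$, a zero-cost path exists exactly when the constraints are satisfiable. We aggregated $O(k)$ polynomially bounded measures, and $g\ge4k$. Hence the costs have $O(g\log n)$ bits.

Finding a clique of size $q$ is W[1]-hard [17], and it is a binary constraint satisfaction problem with $\binom q2$ constraints. □

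**Corollary 1.** *Given an undirected graph cellularly embedded in an orientable surface $\Sigma$ and a class in $H^1(\Sigma;\mathbb Z)$ encoded in binary, deciding whether the class takes the value 1 on some oriented simple cycle is W[1]-hard in the genus.*

**Proof of Corollary 1.** Measures are precisely the integer cocycles. In the preceding instance, $d$ lies on at least two faces. We can therefore add an edge from $d$ to $o$ that joins different faces. Let $\kappa_0$ count its signed use. A simple cycle has $3c+\kappa_0=1$ exactly when it consists of this arc and a zero-cost path. □

The next two propositions show that Theorem 2 needs directed cycles, and that each fixed genus remains polynomial.

Take a tree–cotree decomposition [18]: a spanning tree, a spanning tree of the dual that avoids it, and $2g$ remaining arcs $a_1,\dots,a_{2g}$. Let $b_i$ be the signed indicator of the dual fundamental cycle of $a_i$, with $b_i(a_i)=1$. Each $b_i$ is a measure.

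Every locally altimetric function is a combination of the $b_i$ and an elevation difference. Indeed, subtracting these makes it vanish outside the dual tree, and a dual circulation supported on a tree is zero. Therefore
$$c(p)\text{ is determined by }(b_1(p),\dots,b_{2g}(p))\in\{-n,\dots,n\}^{2g}.\tag{6}$$
The running times below omit a factor polynomial in the bit length of the costs.

**Proposition 1** (Acyclic networks). *On an acyclic locally altimetric network, the path costs are exactly the values of a linear function on a mixed-integer linear system of polynomial size with $2g$ integer variables. CBPP is then solvable in time $f(g)n^{O(1)}$.*

**Proof of Proposition 1.** Consider the unit $o$–$d$ flows $x\in[0,1]^A$ for which every $b_i(x)$ is an integer. Every path is such a flow.

Conversely, given such an $x$, take an integer signed unit flow $x^0$ with the same values $b_i$. It is obtained from the tree path by adding multiples of the fundamental cycles of the $a_i$. The circulation $x-x^0$ is orthogonal to all locally altimetric functions, so it is a combination of facial boundaries:
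$$x_a=x^0_a+\pi(\operatorname{left}(a))-\pi(\operatorname{right}(a)).$$
Replacing $\pi$ by $\lfloor\pi\rfloor$ preserves the bounds $0\le x_a\le1$ and the cost. The result is an integer unit flow, which is a path because the network is acyclic. Lenstra's algorithm [13] now minimizes $|c(x)|$ in the stated time. □

**Proposition 2** (Fixed genus). *CBPP with locally altimetric costs is solvable in time $n^{O(g+1)}$.*

We use the following theorem of Schrijver [14]. Let $D$ be a weakly connected digraph whose arcs $\alpha$ have labels $\varphi(\alpha)$ in a free group. For each arc, let $\Gamma(\alpha)$ be a finite nonempty set of reduced words that is closed under taking contiguous subwords. A labelling $\psi$ is *cohomologous* to $\varphi$ if, for some group-valued function $f$ on the nodes,
$$\psi(\alpha)=f(F)^{-1}\varphi(\alpha)f(F')$$
for every arc $\alpha$ from $F$ to $F'$. In time polynomial in the total length of the data, one can find such a $\psi$ with every $\psi(\alpha)\in\Gamma(\alpha)$, or decide that none exists.

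**Proof of Proposition 2.** Add pendant arcs so that $o$ and $d$ have degree one. By (6), the value of $\sum_i(2n+1)^{i-1}b_i$ on a path determines its cost. It suffices to find one path for each attainable value of this measure. We therefore rename it $c$ and assume $|c_a|\le n^{O(g+1)}$.

*Candidate curves.* Cut $\Sigma$ into a polygon along the $2g$ dual loops of a tree–cotree decomposition, drawn from a common base point, and along two curves from that point to $o$ and $d$. Triangulate the polygon by diagonals running along its boundary. This gives $O(g+1)$ triangles whose edges cross $G$ polynomially often.

Removing bigons, including those with a corner at $o$ or $d$, isotopes any path to a triangulation edge or a normal arc, without adding crossings. A normal arc is determined by the number of its segments of each type in each triangle (see [19]). These are $O(g+1)$ polynomially bounded numbers. We can thus list $n^{O(g+1)}$ simple $o$–$d$ curves of polynomial complexity that include every path, up to isotopy fixing $o,d$.

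*Labels.* Let $D$ have one node in each face. For each arc of $G$, it has a *crossing arc* from the right face to the left face. For each interval of consecutive arcs around a node of $G$, it has a *turning arc* following the dual walk across that interval.

Form the cover with nodes $(v,i)$, $i\in\mathbb Z$, in which an arc $vv'$ leads from $(v,i)$ to $(v',i+c_{vv'})$. Faces lift because they are balanced. Let $\tau$ be the shift $i\mapsto i+1$. For each face $F$, choose a lift $\tilde F$ incident with a node of second coordinate zero. For a candidate $\gamma$, let $\gamma_i$ be its lift starting at $(o,i)$, and let $(d,c(\gamma))$ be the end of $\gamma_0$.

In the free group on $t,h$, put $t_i=h^ith^{-i}$. These elements freely generate the subgroup $K$ of words whose $h$-exponents sum to zero. Lift an arc $\alpha:F\to F'$ of $D$, starting at $\tilde F$. If it ends at $\tau^j\tilde F'$ and crosses $\gamma_{i_1},\dots,\gamma_{i_r}$ with signs $\varepsilon_1,\dots,\varepsilon_r$, set
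$$\varphi_\gamma(\alpha)=t_{i_1}^{\varepsilon_1}\cdots t_{i_r}^{\varepsilon_r}h^j.$$
Here right-to-left crossings are positive. This rule respects concatenation and defines a homomorphism on $\pi_1(\Sigma\setminus\{o,d\})$. An isotopy of $\gamma$ changes the homomorphism only by conjugation. Thus isotopic curves give cohomologous labellings.

Put $B=10n\max_a|c_a|$. Let $\Gamma(\alpha)$ consist of the words $h^it^\varepsilon h^j$ with $|i|,|j|\le B$. We allow $\varepsilon\in\{0,1\}$ on crossing arcs and $\varepsilon\in\{0,\pm1\}$ on turning arcs. If $\gamma$ is a path of $G$, its labelling meets these conditions, because two crossings at the same node cancel. Hence Schrijver's algorithm succeeds on every candidate isotopic to a path. Each call takes time $n^{O(g+1)}$.

*Recovering a path.* Suppose the algorithm returns $\psi$ for a candidate $\gamma$. Multiply each $f(F)$ on the right by a power of $h$ so that $f(F)\in K$. This preserves the exponents $\varepsilon$. Label a lift of $\alpha$ from $\tau^a\tilde F$ to $\tau^b\tilde F'$ by $h^a\psi(\alpha)h^{-b}$. Every lifted label is then $1$ or some $t_i^{\pm1}$.

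Give a lifted arc of $G$ *colour* $i$ if its crossing arc has label $t_i$. The shift $\tau$ increases colours by one, so only finitely many arcs have colour 0. Around each lifted node, the product of the labels is conjugate in $K$ to the word of crossings with the curves $\gamma_i$. Comparing exponents of $t_0$ shows that the arcs of colour 0 form a unit flow from $(o,0)$ to $(d,c(\gamma))$. Choose a simple directed path between these nodes in that flow.

All coloured arcs at a lifted node have the same colour. Otherwise, some turning arc would have label $t_i^{\pm1}t_j^{\pm1}$ with $i\ne j$. If the chosen path visits both $(v,a)$ and $(v,b)$, shifting shows that colours 0 and $a-b$ occur at $(v,a)$. Hence $a=b$. Its projection is therefore a simple path of cost $c(\gamma)$.

We have found a path for every attainable value. Return one that is best for the original costs. □

### 3.3. Mathematical Model

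An *exact model with $r$ integer variables* consists of a convex set $Q\subseteq\mathbb R^r\times\mathbb R^s$ and an affine function whose values on $Q\cap(\mathbb Z^r\times\mathbb R^s)$ are exactly the path costs. There is no restriction on $s$ or on the number of constraints. The formulation of [1], with the function $\sum c_{ij}x_{ij}$, is an exact model with $r=|A|$. Proposition 1 gives $r=2g$ on acyclic locally altimetric networks. In general, no function of $g$ alone is enough.

**Theorem 3.** *For all $k,j\ge1$, there is a locally altimetric two-way instance of genus $g=4k$ and size $n\le k2^{O(j)}$ for which every exact model has at least*
$$kj=\Omega(g\log(n/g))$$
*integer variables. Conversely, every locally altimetric instance has an exact linear model, possibly of exponential size, with $\lceil2g\log_2(2n+1)\rceil$ binary variables.*

**Proof of Theorem 3.** Let $E_j$ be the set of the $2^j$ integers in $[0,3^j)$ whose ternary digits are all 0 or 1. Adding two such integers causes no carries. Hence the midpoint of two distinct elements of $E_j$ is never in $E_j$.

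Apply Theorem 1 with $N=3^j$ and $S=1+2E_j$, and join $k$ copies in series. Aggregate their measures $\chi_i$ into $\chi$. Put
$$U=\sum_{i=1}^kN^i,\qquad c=\sum_{i=1}^kN^{i-1}u_i+(2U+1)\chi.$$
The path costs in $[-U,U]$ are exactly those with $\chi=0$. They form a translate $V$ of $2E_{kj}$.

In an exact model, choose one feasible point for each of the $2^{kj}$ values in $V$. If $r<kj$, two of these points have integer coordinates of equal parities. Their midpoint is feasible by convexity. Its value lies in $[-U,U]$ but not in $V$, a contradiction.

For the converse, (6) shows that there are at most $(2n+1)^{2g}$ path costs. Assign distinct binary vectors to them, and take the convex hull of the pairs (vector, cost). A binary vector is not a convex combination of other binary vectors, so this model is exact. □

## 4. Conclusions

The elevation case of [1] extends to locally altimetric costs on every fixed orientable surface. Unless FPT = W[1], the exponent of the running time cannot be made independent of the genus. Unconditionally, an exact model may need a number of integer variables of order $g\log n$, while $2g$ suffice on acyclic networks. Both lower bounds come from the exclusion of subtours, which lets a path test divisibility in Lemma 2.

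Three cases are not settled here. The reduction uses costs of $O(g\log n)$ bits, so it does not cover costs bounded by a fixed polynomial in $n$. It imposes one linear equation on the homology class, so it does not cover a fully prescribed class. Finally, it uses handles in an essential way, and it leaves open whether CBPP on planar networks is fixed-parameter tractable in the number of unbalanced faces.

## References

1. Ambrosino, D.; Cerrone, C. The Cost-Balanced Path Problem: A Mathematical Formulation and Complexity Analysis. *Mathematics* **2022**, *10*, 804.
2. Ambrosino, D.; Cerrone, C.; Sciomachen, A. A Constructive Heuristics and an Iterated Neighborhood Search Procedure to Solve the Cost-Balanced Path Problem. *Algorithms* **2022**, *15*, 364.
3. Huynh, T. The $k$-disjoint paths problem for group-labelled graphs. arXiv:2611.34307, 2026.
4. Bentert, M.; Drange, P.G.; Fomin, F.V.; Golovach, P.A.; Korhonen, T. Two-sets cut-uncut on planar graphs. arXiv:2305.01314, 2023.
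5. Chambers, E.W.; Erickson, J.; Nayyeri, A. Homology flows, cohomology cuts. *SIAM J. Comput.* **2012**, *41*, 1605–1634.
6. Morell, S.; Seidel, I.; Weltge, S. Minimum-cost integer circulations in given homology classes. arXiv:1911.10912, 2019.
7. Cabello, S.; Colin de Verdière, É.; Lazarus, F. Finding cycles with topological properties in embedded graphs. *SIAM J. Discrete Math.* **2011**, *25*, 1600–1614.
8. Erickson, J.; Wang, Y. Topologically trivial closed walks in directed surface graphs. arXiv:1812.01564, 2018.
9. Cohen-Addad, V.; Colin de Verdière, É.; Marx, D.; de Mesmay, A. Almost tight lower bounds for hard cutting problems in embedded graphs. *J. ACM* **2021**, *68*(4).
10. Schrijver, A. Graphs on the torus and geometry of numbers. *J. Combin. Theory Ser. B* **1993**, *58*, 147–158.
11. Robinson, J. Definability and decision problems in arithmetic. *J. Symb. Log.* **1949**, *14*, 98–114.
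12. Lin, A.W.; Majumdar, R. Quadratic word equations with length constraints, counter systems, and Presburger arithmetic with divisibility. arXiv:2007.15478, 2020.
13. Lenstra, H.W., Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* **1983**, *8*, 538–548.
14. Schrijver, A. Finding $k$ disjoint paths in a directed planar graph. *SIAM J. Comput.* **1994**, *23*, 780–788.
15. Lubin, M.; Vielma, J.P.; Zadik, I. Mixed-integer convex representability. *Math. Oper. Res.* **2022**, *47*, 720–749.
16. OpenAI. The exponential time hypothesis is false. As cited in Dhar, A.; Randolph, T.; Węgrzycki, K., arXiv:2611.17311, 2026.
17. Downey, R.G.; Fellows, M.R. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.* **1995**, *141*, 109–131.
18. Eppstein, D. Dynamic generators of topologically embedded graphs. In *Proceedings of SODA*, 2003; pp. 599–608.
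19. Colin de Verdière, É. Computational topology of graphs on surfaces. arXiv:1702.05358, 2017.
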